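# Maximal deviation of robust regression estimators based on addition sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Shen and Tong (2021) estimate a regression function by a local least absolute deviation fit to the averages of $k$ mirror-image pairs of observations. We ask how wide a simultaneous confidence band around this estimator must be. The design is equidistant, the errors are i.i.d. and symmetric, $k=n^{\kappa+o(1)}$ with $0<\kappa<1$, and Hölder conditions are imposed on the regression function and on the density of the averaged errors. We show that one third of the variance of the estimator is asymptotically white noise along the design. As a result, the Bickel–Rosenblatt band has coverage tending to zero. We derive the limit law of the maximal deviation over the interior design points for every $\kappa$, with explicit constants and a phase transition at $\kappa=1/3$. Under undersmoothing this gives asymptotically exact bands. Averaging $d$ adjacent estimates, with $d\to\infty$ and $d\le\sqrt k$, restores the classical law if and only if $d/\log^2n\to\infty$. For errors with unbounded support, every nondegenerate symmetric convex loss with bounded score also produces such a white noise.

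**Keywords:** Addition sequence; Simultaneous confidence band; Median smoothing; Nugget effect; Phase transition

## 1. Introduction

In nonparametric regression, a simultaneous confidence band requires the distribution of the largest estimation error. The standard answer goes back to Bickel and Rosenblatt (1973). The standardized error is approximated by a continuous stationary Gaussian process, and its maximum is about $\sqrt{2\log(1/h)}$ for the bandwidth $h$. Johnston (1982) obtained such a law for kernel regression, Härdle (1989) for M-smoothers, and Härdle and Song (2010) for quantile smoothers. In these results the loss function affects the band only through the pointwise variance.

To handle platykurtic and heavy-tailed errors, Wang et al. (2021) applied the least absolute deviation (LAD) regression to the symmetric addition sequence $(Y_{i-j}+Y_{i+j})/2$, $1\le j\le k$. They derived the pointwise bias and variance. At a single point, their simplest estimator is an incomplete Hodges–Lehmann estimator of the kind studied by Brown and Kildea (1978). The fitted curve has a further feature. When $i$ moves by one step the window hardly changes, but every observation gets a new partner. To our knowledge, the effect of this re-pairing has not been studied.

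For suprema of U-statistics, Chen and Kato (2020) treated the case where the linear Hoeffding component dominates. Imai and Koike (2025) and Imai (2025) allowed the degenerate component to be equally large. These results replace the statistic by a Gaussian maximum, and the law of that maximum remains to be found in each problem. Heiny et al. (2026) studied it for a field indexed by all pairs, where the i.i.d. law persists for every fixed correlation below $1/2$. Phase transitions for Gaussian maxima are well understood in the generalized random energy model (GREM) of Derrida (1985), whose covariance has a tree structure; see Bovier and Kurkova (2004).

In this paper, we show that the error of the addition-sequence estimator behaves like a locally Brownian stationary process plus an independent white noise of the same order. We determine the limit law of its maximum for all polynomial window sizes, including the whole transition region. The pointwise variance alone gives a band with zero asymptotic coverage. We give the correct band, and we find how much averaging removes the white noise.

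## 2. Maximal deviation

Consider the model
$$Y_i=m(x_i)+\epsilon_i,\qquad x_i=i/n,\quad 0\le i\le n .$$
For $i\in I=\{k+1,\dots,n-k\}$ and $1\le j\le k$, put
$$Y_{ij}=(Y_{i-j}+Y_{i+j})/2,\qquad \eta_{ij}=(\epsilon_{i-j}+\epsilon_{i+j})/2 .$$
Fix an integer $p\ge0$. We use the following conditions.

- **(C1)** The errors are i.i.d. with a symmetric square-integrable density $f$ and distribution function $F$. The density $g(x)=2\int f(2x-y)f(y)\,dy$ of $\eta_{ij}$ is Hölder continuous of some order $\zeta>0$.
- **(C2)** $\log k/\log n\to\kappa\in(0,1)$.
- **(C3)** $m$ belongs to a Hölder class of order $\nu\in(0,2p+2]$, and $k(k/n)^{2\nu}=O(\log n)$.

Condition (C1) holds for every symmetric density of bounded variation, such as the uniform, Cauchy and symmetric finite normal mixture densities. Condition (C3) allows the order $k\asymp n^{2\nu/(2\nu+1)}$ that balances bias and variance.

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$. The positive constants $c,C$ do not depend on $n$ and may change from line to line.

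### 2.1. An illustration

The error of the median of $Y_{i1},\dots,Y_{ik}$ is driven by $T_i=k^{-1/2}\sum_j\operatorname{sgn}(\eta_{ij})$. The variables $U_t=2F(\epsilon_t)-1$ are uniform on $[-1,1]$, and almost surely
$$\operatorname{sgn}(\eta_{ij})=\operatorname{sgn}(U_{i-j}+U_{i+j})=U_{i-j}+U_{i+j}+R_{ij}.\tag{1}$$
The remainder $R_{ij}$ has variance $1/3$ and conditional mean zero given either observation. Since a pair determines its midpoint, no pair is used at two design points, and all the $R_{ij}$ are uncorrelated. Hence
$$\operatorname{Corr}(T_i,T_{i+1})=\tfrac23\,(1-1/k).$$
For the ordinary running median, the corresponding correlation tends to one. Here one third of the variance is renewed at every step.

### 2.2. Limit distribution

Let $v(x)=(1,x^2,\dots,x^{2p})^T$, $v_j=v(j/k)$ and $e=(1,0,\dots,0)^T$. Define
$$\hat m(x_i)=e^T\hat\beta_i,\qquad \hat\beta_i\in\arg\min_\beta\sum_{j=1}^k|Y_{ij}-v_j^T\beta| ,\tag{2}$$
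where any minimizer may be taken. For $p=0,1,2$, these are the estimators (4), (15) and (16) of Wang et al. (2021). Put
$$\Omega=\frac1k\sum_jv_jv_j^T,\qquad V=e^T\Omega^{-1}e,\qquad w_j=\frac{e^T\Omega^{-1}v_j}{\sqrt{kV}},$$
so that $\sum_jw_j^2=1$. The asymptotic center and standard deviation of $\hat m(x_i)$ are
$$m_n(x_i)=\sqrt{V/k}\,\sum_jw_j\frac{m(x_{i-j})+m(x_{i+j})}2,\qquad \sigma_n=\frac{\sqrt{V/k}}{2g(0)} .$$
We study the maximal deviation
$$M_n=\max_{i\in I}|\hat m(x_i)-m_n(x_i)|/\sigma_n .$$

Let $\Omega_\infty=\int_0^1vv^T$, and let $K(x)=e^T\Omega_\infty^{-1}v(x)1\{|x|\le1\}$ be the equivalent kernel. Let $S$ be the continuous centered stationary Gaussian process with covariance
$$r(t)=\int K(x)K(x+2t)\,dx\Big/\int K^2 .$$
Let the $Z_i$ be i.i.d. standard normal and independent of $S$. Define
$$G_i=aS_i+bZ_i,\qquad S_i=S\Big(\frac i{2k}\Big),\qquad a=\sqrt{2/3},\quad b=\sqrt{1/3}.$$

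**Theorem 1.** *Under (C1)–(C3),*
$$\sup_u\Big|P(M_n\le u)-P\big(\max_{i\in I}|G_i|\le u\big)\Big|=O(n^{-c}).$$

Next we give the limit law. Define $\ell_n$, $s_n(x)$ and $z_n$ by
$$\ell_n=\sqrt{2\log(n/k)},\qquad s_n(x)=\ell_n+\frac{x+\log(\ell_n/\sqrt{2\pi})}{\ell_n},\qquad \bar\Phi(z_n)=\frac{\log(n/k)}k .$$
Here $s_n(x)$ is the classical Bickel–Rosenblatt critical value for $S$.

**Theorem 2.** *Under (C1)–(C3), for every real $x$,*
$$P\{M_n\le u_n(x)\}\to\exp(-e^{-x}),$$
*where $u_n(x)$ is defined as follows.*

*(i) If $\kappa\le b^2$, then $u_n(x)$ is the largest solution $u$ of*
$$2n\,\bar\Phi(u)\,\Phi\Big(\frac{bu-z_n}a\Big)=e^{-x}.\tag{3}$$

*(ii) If $\kappa>b^2$, then*
$$u_n(x)=a\,s_n\big(x+\log H(\alpha)\big)+b\,z_n,$$
*where*
$$\alpha=\frac ba\sqrt{\frac{1-\kappa}\kappa}\in(0,1),\qquad H(\alpha)=\alpha^{2\alpha}\,\frac{\Gamma(1-\alpha)}{\Gamma(1+\alpha)} .$$

The critical values depend neither on the error distribution nor on $p$. The transition occurs at $\kappa=b^2=1/3$, and it has a Gaussian profile.

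**Corollary 1.** *Assume (C1)–(C3) and*
$$\big(b\sqrt{2\log n}-\sqrt{2\log k}\,\big)/a\to\tau\in(-\infty,\infty].$$
*If $2n\bar\Phi(u_n)\to\lambda\in(0,\infty)$, then $P(M_n\le u_n)\to e^{-\Phi(\tau)\lambda}$.*

Thus for $\kappa<1/3$ the maximal deviation has the same limit law as for $n$ independent estimates, although adjacent windows overlap almost completely. For $k\asymp n^{1/3}$ it has the law for $n/2$ independent estimates.

**Remark 1.** For $\kappa>1/3$, the largest error occurs where a large $Z_i$ falls on one of the highest peaks of $S$. The number of such opportunities depends on the random Brownian shape of the peak, and this produces $H(\alpha)$. The location of the transition and the factor $1/2$ agree with the two-level GREM (Bovier and Kurkova, 2004). In that model the first level is constant on blocks, so the peak shape plays no role.

### 2.3. Simultaneous confidence bands

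With $n'=\lfloor n/2\rfloor$, estimate $g(0)$ and $\sigma_n$ by
$$\hat g=\frac{\sqrt n}{2n'}\sum_{t=1}^{n'}1\{|Y_{2t}-Y_{2t-1}|\le2/\sqrt n\},\qquad \hat\sigma_n=\frac{\sqrt{V/k}}{2\hat g}.$$
For $\gamma\in(0,1)$, let $t_n$ be the $(1-\gamma)$ quantile of $\max_{i\in I}|\sum_jw_j\operatorname{sgn}(U_{i-j}+U_{i+j})|$. It is free of $f$ and $m$, and can be simulated.

**Corollary 2.** *Assume (C1)–(C3) and $\kappa<2\nu/(2\nu+1)$. The band $\hat m(x_i)\pm\hat\sigma_nu_n(x)$ contains $m(x_i)$ for all $i\in I$ with probability tending to $\exp(-e^{-x})$. The band $\hat m(x_i)\pm\hat\sigma_nt_n$ does so with probability $1-\gamma+O(n^{-c})$.*

## 3. Comparison to existing confidence bands

The classical construction gives the band $\hat m(x_i)\pm\sigma_ns_n(x)$. It uses the correct pointwise variance and the correct equivalent kernel, but it is too narrow already at first order.

**Corollary 3.** *Under (C1)–(C3),*
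$$\frac{M_n}{\sqrt{2\log n}}\xrightarrow{p}\Theta(\kappa)=\begin{cases}1,&\kappa\le b^2,\\ a\sqrt{1-\kappa}+b\sqrt\kappa,&\kappa>b^2.\end{cases}$$
*Moreover $\Theta(\kappa)>\sqrt{1-\kappa}$, so that $P\{M_n\le s_n(x)\}\to0$ for every $x$.*

Table 1 gives the constants at the exponents $\kappa=(4p+4)/(4p+5)$ that are optimal for the mean square error.

**Table 1.** Constants for the three symmetric addition estimators.

| | $p=0$ | $p=1$ | $p=2$ |
|---|---|---|---|
| $\kappa$ | $4/5$ | $8/9$ | $12/13$ |
| $\alpha$ | $1/\sqrt8$ | $1/4$ | $1/\sqrt{24}$ |
| $H(\alpha)$ | 0.749 | 0.676 | 0.666 |
| Correct width / classical width | 1.97 | 2.45 | 2.82 |
| Correct width / width after averaging (Section 4) | $1+\sqrt2$ | $3$ | $1+\sqrt6$ |

As an example, take normal errors, $p=0$ and $\kappa=4/5$, and compare with the local least squares estimator on the same window. The pointwise efficiency of (2) is $2/\pi\approx0.64$. Measured by the squared maximal stochastic error, its efficiency is only $3/\{\pi(1+\sqrt2)^2\}\approx0.16$.

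## 4. Noise-reduced estimators

Combining nearby estimates is a known way to reduce variance (Cheng et al., 2007). For (2), it already helps over distances negligible compared with the bandwidth. For an odd integer $d$, define
$$\tilde m(x_i)=\frac1d\sum_{|l|<d/2}\hat m(x_{i+l}),\qquad i\in\tilde I,$$
where $\tilde I$ consists of the $i$ for which all the terms are defined. Let $\tilde m_n$ be the same average of $m_n$, and put
$$\tilde M_n=\max_{i\in\tilde I}|\tilde m(x_i)-\tilde m_n(x_i)|/(a\sigma_n).$$
For $p=0$ we have $a^2\sigma_n^2=1/\{6g(0)^2k\}$. This is the variance that Wang et al. (2021) obtained by using all pairs in the window.

**Theorem 3.** *Assume (C1)–(C3), $d\to\infty$ and $d\le\sqrt k$. If*
$$\mu_n=\frac ba\,\ell_n\sqrt{\frac{2\log k}d}\to\mu\in[0,\infty],$$
*then $P\{\tilde M_n\le s_n(x)\}\to\exp(-e^{\mu-x})$ for every $x$. Consequently, among such sequences $d$, the classical limit $\exp(-e^{-x})$ holds if and only if $d/\log^2n\to\infty$.*

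A moving average costs $O(n)$ further operations. With $d\asymp\log^3n$, it raises the efficiency $0.16$ in the example above to $3/\pi\approx0.95$.

## 5. Other robust losses

Replacing LAD by a smooth robust loss, such as Huber's, does not remove the white noise when the errors are unbounded. Let $\psi$ be bounded, odd and nondecreasing, and replace the absolute value in (2) by $\rho(x)=\int_0^x\psi$. Scale $\psi$ so that $E\psi(\eta_{ij})^2=1$, and assume the nondegeneracy condition $D=\int g\,d\psi>0$. The Hoeffding decomposition is
$$\psi\Big(\frac{x+y}2\Big)=\psi_1(x)+\psi_1(y)+\psi_2(x,y),\qquad \psi_1(x)=E\psi\Big(\frac{x+\epsilon_1}2\Big).\tag{4}$$
Redefine
$$a^2=2E\psi_1(\epsilon_1)^2,\qquad b^2=E\psi_2(\epsilon_1,\epsilon_2)^2=1-a^2,\qquad \sigma_n=\sqrt{V/k}\,/D .$$

**Theorem 4.** *Assume (C1)–(C3). If $0<b<1$, then Theorems 1–3 and Corollaries 1 and 3 hold for the loss $\rho$ with these constants. If the errors have unbounded support, then $0<b<1$ for every such $\psi$.*

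The critical exponent is therefore the white-noise share $b^2$ of the variance. For the squared loss, whose score is unbounded, this share is zero.

## 6. Conclusion and discussion

Symmetric addition combined with a bounded score creates a white noise that the pointwise theory does not reveal. It changes both the size and the limit law of the maximal deviation. One can either widen the band according to Theorem 2 or average according to Theorem 3.

Our results cover the interior points of an equidistant design and a deterministic $k$. We have not bounded the rate of convergence in Theorem 2. Gumbel approximations are typically slow, so the simulated critical value of Corollary 2 is the natural choice in applications.

## Appendix A. Lemmas

All proofs, except that of Corollary 2, are written for the score $\psi$ of Section 5 with $0<b<1$. The LAD case is $\psi=\operatorname{sgn}$, for which $D=2g(0)$, $\psi_1=2F-1$ and $a^2=2/3$. Put
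$$T_i=\sum_jw_j\psi(\eta_{ij}),\qquad L=2k,\qquad \ell=\ell_n,\qquad z=z_n .$$

The first three lemmas are known.

**Lemma 1** (Pickands, 1969; Bickel and Rosenblatt, 1973). *Let $S$ be a continuous centered stationary Gaussian process whose covariance has compact support, with $r(t)=1-|t|+o(t)$ and $|r(t)|<1$ for $t\ne0$.*

*(i) For fixed $A>0$, $P(\sup_{[0,A]}S>s)\sim As\phi(s)$ as $s\to\infty$.*

*(ii) If $A,s\to\infty$ and $2As\phi(s)\to\lambda\in(0,\infty)$, then $P(\sup_{[0,A]}|S|\le s)\to e^{-\lambda}$.*

**Lemma 2** (Nazarov's inequality; see Chernozhukov et al., 2017). *If $X$ is a centered Gaussian vector in $\mathbb R^N$ with all variances at least $\sigma^2>0$, then $P(u<\max_iX_i\le u+\delta)\le\delta(\sqrt{2\log N}+2)/\sigma$.*

**Lemma 3** (Dufresne, 1990). *For a standard Brownian motion $B$ and $\alpha>0$, the integral $\int_0^\infty e^{2(B(t)-\alpha t)}dt$ has the law of $1/(2\gamma_\alpha)$, where $\gamma_\alpha$ is a Gamma$(\alpha,1)$ variable.*

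**Lemma 4.** *For every $p$, we have $r(t)=1-|t|+O(t^2)$, $|r(t)|<1$ for $t\ne0$, and $r(t)=0$ for $|t|\ge1$. Moreover,*
$$\max_{i,l\in I}|\operatorname{Cov}(T_i,T_l)-\operatorname{Cov}(G_i,G_l)|=O(1/k).$$

**Proof.** By definition, $\int_0^1Kq=q(0)$ for every even polynomial $q$ of degree at most $2p$. Taking $q=K$ gives $\int_0^1K^2=K(0)$. Taking $q(x)=xK'(x)$ and integrating by parts gives $K(1)^2=\int_0^1K^2$. The two jumps of $K$ then yield
$$1-r(t)=\frac{\int\{K(x+2t)-K(x)\}^2dx}{4K(0)}=\frac{4|t|K(1)^2+O(t^2)}{4K(0)}=|t|+O(t^2).$$
The other two properties of $r$ follow from the compact support of $K$ and the equality case of the Cauchy–Schwarz inequality.

Set $w_j=0$ for $j=0$ and $j>k$. In (4), the $\psi_2$ terms of distinct pairs are uncorrelated with each other and with all $\psi_1$ terms. Distinct centers use distinct pairs, so
$$\operatorname{Cov}(T_i,T_l)=\frac{a^2}2\sum_tw_{|t-i|}w_{|t-l|}+b^21\{i=l\}.$$
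Since $\Omega=\Omega_\infty+O(1/k)$, we have $w_j=\{K(j/k)+O(1/k)\}/\sqrt{kK(0)}$ for $1\le j\le k$. As $K$ has bounded variation, the sum over $t$ equals $2r((i-l)/L)+O(1/k)$ uniformly. □

**Lemma 5.** *We have $\max_i|m_n(x_i)-m(x_i)|=O((k/n)^\nu)$. With probability $1-O(1/n)$,*
$$\max_{i\in I}\big|\{\hat m(x_i)-m_n(x_i)\}/\sigma_n-T_i\big|\le Cn^{-c}.$$

**Proof.** We use the convexity argument of Pollard (1991). Let $\beta_i^*$ and $\delta_{ij}$ be the coefficients and residuals of the least squares fit of $\{m(x_{i-j})+m(x_{i+j})\}/2$ on $v_j$. Then $e^T\beta_i^*=m_n(x_i)$ and $\sum_jv_j\delta_{ij}=0$. The odd Taylor terms cancel and $\Omega^{-1}$ is bounded. Hence $m_n(x_i)-m(x_i)$ and $\delta_{ij}$ are uniformly $O((k/n)^\nu)$.

Define $R(\eta,y)=\rho(\eta+y)-\rho(\eta)-y\psi(\eta)$, so that $0\le R\le C|y|$. For $\eta$ with density $g$,
$$E\psi(\eta+y)=\int\!\!\int_{x-y}^xg(t)\,dt\,d\psi(x)=Dy+O(|y|^{1+\zeta}).$$
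Therefore $ER=Dy^2/2+O(|y|^{2+\zeta})$ and $ER^2\le C|y|^3$.

The vector $\sqrt k(\hat\beta_i-\beta_i^*)$ minimizes the convex function
$$\mathcal L_i(t)=\sum_j\{\rho(\eta_{ij}+y_j)-\rho(\eta_{ij})\},\qquad y_j=\delta_{ij}-v_j^Tt/\sqrt k .$$
For $|t|\le\log n$, (C3) gives $|y_j|\le Ck^{-1/2}\log n$. For fixed $i$ the $\eta_{ij}$ are independent. By Bernstein's inequality, $\sum_jR(\eta_{ij},y_j)$ differs from its mean by more than $k^{-1/5}$ with probability at most $2\exp(-ck^{1/10}/\log^3n)$.

Take a union bound over $i$ and over a $(1/n)$-net of the ball $|t|\le\log n$. All the functions involved are $C\sqrt k$-Lipschitz in $t$ on this ball, and $\sum_jy_j^2=\sum_j\delta_{ij}^2+t^T\Omega t$. Thus, with probability $1-O(1/n)$,
$$\mathcal L_i(t)=c_i-t^TW_i+\tfrac12D\,t^T\Omega t+O(n^{-c}),\qquad W_i=k^{-1/2}\sum_jv_j\psi(\eta_{ij}),$$
uniformly in $i$ and $|t|\le\log n$, where $c_i$ does not depend on $t$.

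By Hoeffding's inequality we may also assume $\max_i|W_i|\le C\sqrt{\log n}$. The quadratic is minimized at $t_i^*=(D\Omega)^{-1}W_i$. On the sphere of radius $C'n^{-c/2}$ about $t_i^*$, with $C'$ large, $\mathcal L_i$ exceeds $\mathcal L_i(t_i^*)$. By convexity, every minimizer lies inside this sphere. Finally, $e^Tt_i^*=\sqrt V\,T_i/D$. □

## Appendix B. Proof of Theorem 1

The next lemma belongs to the class of approximations studied by Imai and Koike (2025) and Imai (2025). We give a direct proof by the interpolation method of Chernozhukov et al. (2013).

**Lemma 6.** *Let $\mathcal H$ be a set of at most $2n$ vectors $h\in\mathbb R^I$ with $\|h\|_1=1$ and $\operatorname{Var}(h^TG)\ge a^2/2$. Then*
$$\sup_u\Big|P\big(\max_{h\in\mathcal H}h^TT\le u\big)-P\big(\max_{h\in\mathcal H}h^TG\le u\big)\Big|\le Ck^{-1/8}\log^{3/2}n .$$

**Proof.** Let $\lambda=k^{1/8}$. Let $\iota$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Define
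$$\Psi(x)=\iota\Big(\log\sum_he^{\lambda(h^Tx-u)}\Big),\qquad \pi_i(x)=\frac{\sum_h|h_i|e^{\lambda h^Tx}}{\sum_he^{\lambda h^Tx}} .$$
Then
$$1\{\max_hh^Tx\le u-\lambda^{-1}\log(2n)\}\le\Psi(x)\le1\{\max_hh^Tx\le u+\lambda^{-1}\}.\tag{5}$$
Also $\sum_i\pi_i=1$ and $\pi_i(x+x')\le e^{2\lambda\|x'\|_\infty}\pi_i(x)$.

Up to powers of $\lambda$, the derivatives of the logarithm are joint cumulants of the coordinates of $h$ under weights proportional to $e^{\lambda h^Tx}$. Expanding them in moments and using $\|h\|_1=1$ gives
$$\sum_l|\partial_{il}\Psi|\le C\lambda^2\pi_i,\qquad \sum_{l,l'}|\partial_{ill'}\Psi|\le C\lambda^3\pi_i .\tag{6}$$

For $0<|t-i|\le k$, define
$$\xi_{it}=w_{|t-i|}\{\psi_1(\epsilon_t)+\tfrac12\psi_2(\epsilon_t,\epsilon_{2i-t})\},\qquad \Delta_{it}=w_{|t-i|}\{\psi_1(\epsilon_t)+\psi_2(\epsilon_t,\epsilon_{2i-t})\},$$
and set both to zero otherwise. They are $O(k^{-1/2})$, and $T_i=\sum_t\xi_{it}$. The vector $T-\Delta_{\cdot t}$ does not involve $\epsilon_t$, while $\xi_{it}$ has conditional mean zero given all the other errors.

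Take $G$ independent of $T$, and let $X=\sqrt y\,T+\sqrt{1-y}\,G$ for $0<y<1$. Then $E[\xi_{it}\,\partial_i\Psi(X-\sqrt y\,\Delta_{\cdot t})]=0$. Expand around $X$, use (6), and sum over the $2k$ relevant values of $t$. With $\hat\Sigma_{il}=\sum_t\xi_{it}\Delta_{lt}$, this gives
$$y^{-1/2}E[T_i\,\partial_i\Psi(X)]=\sum_lE[\hat\Sigma_{il}\,\partial_{il}\Psi(X)]+O\big(\lambda^3k^{-1/2}E\pi_i(X)\big).$$
Together with Gaussian integration by parts for $G$, we obtain
$$\Big|\frac d{dy}E\Psi(X)\Big|\le C\lambda^2E\max_{i,l}|\hat\Sigma_{il}-\operatorname{Cov}(G_i,G_l)|+C\lambda^3k^{-1/2}.$$

Now $E\hat\Sigma_{il}=\sum_tE[\xi_{it}T_l]=\operatorname{Cov}(T_i,T_l)$. The variable $\hat\Sigma_{il}$ depends on at most $6k$ errors, and each of them enters at most three terms of size $O(1/k)$. By the bounded differences inequality and Lemma 4, the expected maximum is $O(\sqrt{\log n/k})$. Hence $|E\Psi(T)-E\Psi(G)|\le Ck^{-1/8}$. The result follows from (5) and Lemma 2. □

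To prove Theorem 1, take $\mathcal H$ to be the coordinate vectors and their negatives. By Lemma 2, the shift $Cn^{-c}$ in Lemma 5 changes the Gaussian probability by $O(n^{-c}\sqrt{\log n})$. □

## Appendix C. Proof of Theorem 2 and its corollaries

We first find the probability of an exceedance within a fixed number of windows. Recall that $L\bar\Phi(z)=\ell^2$, so $z=\sqrt{2\log k}+o(1)$.

**Proposition 1.** *Let $s$ be a sequence such that $s/\ell$ has a finite positive limit. Put $u=as+bz$ and $\theta=\lim az/(bs)$. For a fixed integer $A\ge1$, let $Q_A=P(\max_{1\le i\le AL}|G_i|>u)$.*

*(i) If $\theta\le1$, then $Q_A\sim2AL\,P(G_0>u,\ S_0\le s)$.*

*(ii) If $\theta>1$ and $s\sim\ell$, then $Q_A\sim2A\,H(1/\theta)\,s\phi(s)$.*

**Proof.** *Step 1: an exact identity.* We adapt the device of Siegmund and Yakir (2000); see also Dieker and Yakir (2014). Define
$$q(x)=\bar\Phi\Big(\frac{u-ax}b\Big),\qquad P_j=q(S_j)+q(-S_j),\qquad \Lambda=\sum_{j=1}^{AL}P_j,\qquad \mathcal R=\frac{1-\prod_j(1-P_j)}\Lambda .$$
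Given $S$, the exceedances are independent with probabilities $P_j$. By the symmetry $S\mapsto-S$,
$$Q_A=E[\Lambda\mathcal R]=2\sum_iE[q(S_i)\mathcal R].$$
We will use the elementary bounds
$$1-\Lambda/2\le\mathcal R\le\min(1,1/\Lambda),\qquad \big|\mathcal R-(1-e^{-\Lambda})/\Lambda\big|\le\max_jP_j.\tag{7}$$

Condition on $S_i=s+y/s$, and put
$$\Pi=\frac{\ell^2\phi(s)}s,\qquad h_n(y)=\frac{\phi(s+y/s)\,q(s+y/s)}{\phi(s)\,\bar\Phi(z)},\qquad \chi_n(y)=\frac1{AL}\sum_iE[\mathcal R\mid S_i=s+y/s].$$
Then
$$Q_A=2A\,\Pi\int_{\mathbb R}h_n\chi_n,\qquad L\,P(G_0>u,\ S_0\le s)=\Pi\int_{-\infty}^0h_n.\tag{8}$$

Let $\theta_n=a\phi(z)/\{bs\bar\Phi(z)\}$, which tends to $\theta$. By the log-concavity of $\bar\Phi$,
$$q(s+y/s)/\bar\Phi(z)\le e^{\theta_ny}\qquad\text{for all real }y.\tag{9}$$
By Mills' ratio, the left side tends to $e^{\theta y}$ locally uniformly. Hence $h_n(y)\le e^{(\theta_n-1)y}$, and $h_n(y)\to e^{(\theta-1)y}$.

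*Step 2: very high values of $S$.* Since $\Lambda\mathcal R\le1$,
$$\sum_iq(S_i)\,\mathcal R\,1\{S_i>s+Y/s\}\le1\{\max_iS_i>s+Y/s\}.$$
Lemma 1(i) and $\Pi\asymp s\phi(s)$ give, for every fixed $Y\ge0$,
$$\limsup_n\int_Y^\infty h_n\chi_n\le Ce^{-Y}.\tag{10}$$

*Step 3: localization.* Let $t_j=s^2(j-i)/L$. Given $S_i=x$, we can represent
$$S_j=r(t_j/s^2)\,x+X_n(t_j)/s,$$
where $X_n$ has the law of $t\mapsto s\{S(t/s^2)-r(t/s^2)S(0)\}$. This law does not depend on $i$ or $x$.

By Lemma 4, $E\{X_n(t)-X_n(t')\}^2$ is at most $C|t-t'|$ and tends to $2|t-t'|$. Also $X_n(0)=0$. Thus $X_n$ converges weakly on compact intervals to $\sqrt2B$, where $B$ is a two-sided Brownian motion. Dudley's bound gives $E\sup_{|t|\le R}|X_n(t)|\le C\sqrt R$ for all $R>0$.

Choose $c_1>0$ with $|r(t)|\le1-4c_1|t|$ on $[-A,A]$, and let
$$\Xi_n=\sup_{|t|\le As^2}\{|X_n(t)|-c_1|t|\}.$$
Markov's inequality on $|t|\le R$ and on the sets $2^jR\le|t|\le2^{j+1}R$ gives $P(\Xi_n>R)\le CR^{-1/2}$. So $\Xi_n$ is tight.

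Fix $y$. For large $n$ and all $|x|\le s+y/s$, the representation gives $s(|S_j|-s)\le y+\Xi_n-c_1|t_j|$. By (9),
$$P_j\le\frac{2\ell^2}L\,e^{\theta_n(y+\Xi_n-c_1|t_j|)},\qquad \sum_{|t_j|\ge R}P_j\le Ce^{\theta_n(y+\Xi_n-c_1R)}\quad(R\ge0).\tag{11}$$
The second bound uses that the $t_j$ have spacing $s^2/L\asymp\ell^2/L$.

*Step 4: the case $\theta\le1$.* By Fatou's lemma, $\int_{-\infty}^0h_n\to\infty$. For fixed $Y>0$, both $\int_{-Y}^0h_n$ and $\int_0^\infty h_n\chi_n$ stay bounded, the latter by (10). The range $y<-s^2$ corresponds to $S_i<0$. Its share of $\int_{-\infty}^0h_n$ is at most
$$\frac{q(0)}{\{\Phi(2)-\Phi(1)\}\,q(1)}\to0 .$$

It remains to consider $-s^2\le y\le-Y$. There (11), applied with $-Y$ in place of $y$ and with $R=0$, gives $\Lambda\le Ce^{\theta_n(\Xi_n-Y)}$. By (7),
$$\lim_{Y\to\infty}\liminf_n\inf_{-s^2\le y\le-Y}\chi_n(y)=1 .$$
Hence $\int h_n\chi_n\sim\int_{-\infty}^0h_n$, and (8) proves (i).

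*Step 5: the case $\theta>1$.* Put $\alpha=1/\theta$ and fix $y$. Consider any sequence of indices $i$ with $\min(i,AL-i)\ge L/s$; this excludes only a fraction $O(1/s)$ of the indices. Given $S_i=s+y/s$, the process $s\{S(i/L+t/s^2)-s\}$ converges weakly on compact intervals to $y+\sqrt2B(t)-|t|$.

On $|t_j|\le R$, we have $P_j=(\ell^2/L)\{e^{\theta s(S_j-s)}+o_p(1)\}$ uniformly. Since $s\sim\ell$, the sum of these terms is a Riemann sum. The remaining terms are controlled by (11). Therefore $\max_jP_j\xrightarrow{p}0$ and
$$\Lambda\xrightarrow{d}e^{\theta y}J,\qquad J=\int_{\mathbb R}e^{\theta(\sqrt2B(t)-|t|)}dt .$$
By (7), $\chi_n(y)\to E[\{1-\exp(-e^{\theta y}J)\}/(e^{\theta y}J)]$. Use dominated convergence on $(-\infty,Y]$ and (10) on $(Y,\infty)$ to obtain
$$\int h_n\chi_n\to E\int e^{-y}\,\frac{1-\exp(-e^{\theta y}J)}J\,dy=\Gamma(1-\alpha)\,EJ^{\alpha-1}.$$

By Brownian scaling and Lemma 3, $J$ has the law of $\alpha^2(1/\gamma_\alpha+1/\gamma_\alpha')$ with independent Gamma variables. This equals $\alpha^2/\{\gamma_{2\alpha}\beta(1-\beta)\}$, where $\gamma_{2\alpha}=\gamma_\alpha+\gamma'_\alpha$ and $\beta=\gamma_\alpha/\gamma_{2\alpha}$ is an independent Beta$(\alpha,\alpha)$ variable. Thus
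$$EJ^{\alpha-1}=\alpha^{2\alpha-2}\cdot\frac{\Gamma(1+\alpha)}{\Gamma(2\alpha)}\cdot\frac{\Gamma(2\alpha)}{\Gamma(\alpha)^2}=\frac{\alpha^{2\alpha}}{\Gamma(1+\alpha)} .$$
Since $\Pi\sim s\phi(s)$, (8) proves (ii). □

**Proof of Theorem 2.** Suppose that, for some $\lambda\in(0,\infty)$,
$$(n/L)\,Q_A\to A\lambda\qquad\text{for every integer }A\ge1 .\tag{12}$$
Divide $I$ into $N\sim n/\{(A+1)L\}$ blocks of length $AL$, separated by gaps of length $L$. The blocks are independent, so they contain no exceedance with probability $(1-Q_A)^N\to e^{-\lambda A/(A+1)}$. The other indices contain an exceedance with probability at most $(N+A+1)Q_1\to\lambda/(A+1)$. Letting $A\to\infty$ and using Theorem 1 gives $P(M_n\le u)\to e^{-\lambda}$. It remains to verify (12) with $\lambda=e^{-x}$.

In case (ii), take $s=s_n(x+\log H(\alpha))$. Then $s\sim\ell$, $\theta=1/\alpha>1$ and $(n/k)s\phi(s)\to e^{-x}/H(\alpha)$. Proposition 1(ii) gives (12).

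In case (i), let $\lambda_n(u)$ be the left side of (3). It tends to zero uniformly on $u\ge\sqrt{2\log n}$. At $u=t\sqrt{2\log n}$ with $0<t<1$,
$$\frac{\log\lambda_n(u)}{\log n}\to1-t^2-\frac{(\sqrt\kappa-bt)_+^2}{a^2}\ \ge\ 1-t^2-\frac{b^2(1-t)^2}{a^2}.$$
The right side is positive for $t$ near 1. So the largest solution $u$ exists for large $n$, and $u\sim\sqrt{2\log n}$.

Put $s=(u-bz)/a$. Then $s/\ell$ has a finite positive limit, and
$$\theta=\frac{a^2\sqrt\kappa}{b(1-b\sqrt\kappa)}\le1,$$
because $\sqrt\kappa\le b$. Given $G_0$, the variable $S_0$ is $N(aG_0,b^2)$. With $\omega=(s-au)/b=(bu-z)/a$, it follows that
$$P(G_0>u,\ S_0\le s)=\frac{\phi(u)}u\int_0^\infty e^{-y-y^2/(2u^2)}\,\Phi\Big(\omega-\frac{ay}{bu}\Big)dy .$$
The negative part of $\omega$ is $o(u)$, and $\phi(t)/\Phi(t)\le1+\max(-t,0)$. Hence $\Phi(\omega-ay/(bu))/\Phi(\omega)\to1$ for each $y$. By dominated convergence the probability is asymptotic to $\bar\Phi(u)\Phi(\omega)$. Proposition 1(i) now gives $(n/L)Q_A\sim A\lambda_n(u)$, which is (12). □

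**Proof of Corollary 1.** The assumption implies $\kappa\le b^2$. The proof of case (i) applies to any $u\sim\sqrt{2\log n}$ for which $\lambda_n(u)$ has a finite positive limit. Here $u_n=\sqrt{2\log n}+o(1)$, so $(bu_n-z)/a\to\tau$ and $\lambda_n(u_n)\to\lambda\Phi(\tau)$. □

**Proof of Corollary 2.** The variables $(Y_{2t}-Y_{2t-1})/2$ are independent, and each has the density $g$ shifted by $O(n^{-\min(\nu,1)})$. Hence $E\hat g=g(0)+O(n^{-c})$ and $\operatorname{Var}\hat g=O(n^{-1/2})$. By Chebyshev's inequality, $|\hat\sigma_n/\sigma_n-1|\le n^{-c}$ with probability $1-O(n^{-c})$.

Since $\kappa<2\nu/(2\nu+1)$, Lemma 5 gives $\max_i|m_n(x_i)-m(x_i)|/\sigma_n=O(n^{-c})$. By Hoeffding's inequality, $\max_i|T_i|\le C\sqrt{\log n}$ with probability $1-O(1/n)$. So, with probability $1-O(n^{-c})$,
$$\max_i|\hat m(x_i)-m(x_i)|/\hat\sigma_n=M_n+O(n^{-c})=\max_i|T_i|+O(n^{-c}).$$
By Lemmas 2 and 6, $\max_i|T_i|$ falls in any given interval of polynomially small length with polynomially small probability. The first claim now follows from Theorem 2. The second follows because, by (1), $t_n$ is the $(1-\gamma)$ quantile of $\max_i|T_i|$. □

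**Proof of Corollary 3.** For every $x$, $u_n(x)/\sqrt{2\log n}\to\Theta(\kappa)$, while $s_n(x)/\sqrt{2\log n}\to\sqrt{1-\kappa}$. The strict inequality is clear for $\kappa\le b^2$. For $\kappa>b^2$, we have $\Theta(\kappa)/\sqrt{1-\kappa}>a+b^2/a=1/a>1$. □

## Appendix D. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Apply Lemma 6 to the averaging vectors and their negatives. The variance condition holds because $d/L\to0$. Together with Lemmas 2 and 5, this allows us to replace $\tilde M_n$ by
$$\max_{i\in\tilde I}\Big|\frac1d\sum_{|l|<d/2}S_{i+l}+\varepsilon\tilde Z_i\Big|,\qquad \varepsilon=\frac b{a\sqrt d},\qquad \tilde Z_i=d^{-1/2}\sum_{|l|<d/2}Z_{i+l}.$$

Dudley's bound, Gaussian concentration and a union bound over short intervals give
$$\sup\{|S(t)-S(t')|:\ 0\le t,t'\le n,\ |t-t'|\le\log^{-4}n\}=O_p(\log^{-3/2}n)=o_p(1/\ell).\tag{13}$$
So the average of $S$ equals $S_i+o_p(1/\ell)$ uniformly. By (13) and Lemma 1(ii), the maximum $S^*=\max_{\tilde I}|S_i|$ satisfies $P\{S^*\le s_n(x)\}\to\exp(-e^{-x})$. It therefore suffices to prove that
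$$E_n=\ell\Big(\max_{\tilde I}|S_i+\varepsilon\tilde Z_i|-S^*\Big)\xrightarrow{p}\mu .$$

We always have $|E_n|\le\ell\varepsilon\max_i|\tilde Z_i|=O_p(\mu_n)$. This settles $\mu=0$. From now on $\mu>0$, so $d=O(\log^2n)$.

For the lower bound, condition on $S$ and let $i^*$ attain $S^*$. Within distance $k/\log^4n$ of $i^*$, there are $k^{1-o(1)}$ indices of $\tilde I$ spaced $d$ apart. At these indices the variables $\operatorname{sgn}(S_{i^*})\tilde Z_i$ are i.i.d. standard normal, and their maximum is $\{1+o_p(1)\}\sqrt{2\log k}$. By (13), $E_n\ge\mu_n\{1-o_p(1)\}-o_p(1)$. This settles $\mu=\infty$.

For the upper bound, let $\mu<\infty$. We have $\ell(S^*-\ell)\xrightarrow{p}\infty$ and $\ell\varepsilon\max_i|\tilde Z_i|=O_p(1)$. So, with probability tending to one, the maximum of $|S_i+\varepsilon\tilde Z_i|$ is attained where $|S_i|\ge\ell$. By independence,
$$P\big(|S_i|\ge\ell\text{ and }|\tilde Z_i|>\sqrt{2\log k}\text{ for some }i\big)\le4n\,\bar\Phi(\ell)\,\bar\Phi(\sqrt{2\log k})\to0 .$$
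Thus $E_n\le\mu_n$ with probability tending to one.

The last assertion of the theorem follows by passing to subsequences, since $\mu_n\asymp\log n/\sqrt d$. □

**Proof of Theorem 4.** The first assertion has been proved above. Suppose the errors have unbounded support. By symmetry, they exceed every level with positive probability. Let $\psi_\infty=\lim_{x\to\infty}\psi(x)\in(0,\infty)$. By dominated convergence $\psi_1(x)\to\psi_\infty$ as $x\to\infty$, so $a>0$. By (4), $\psi_2(x,y)\to-\psi_\infty\ne0$ as $x,y\to\infty$, so $b>0$. □
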